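# The Effective Rank of Masked Symmetric Nonnegative Matrix Factorization: Sharp Error Rates and a 3/2 Law for Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked Symmetric Nonnegative Matrix Factorization (Masked SymNMF) fits a nonnegative factor with $r$ columns to the observed entries of a network. With $n$ nodes and $d$ observed pairs per node, parameter counting suggests an error of order $r/d$ and a breakdown at $r\asymp d$. We show that this prediction is wrong. The largest mean squared error among factors that fit the data as well as the truth has order $\rho_0/d$, where
$$\rho_0=\min\{r,\ r^{1/2}d^{1/4},\ (rn)^{1/3},\ n^{2/3},\ d\}.$$
The upper bound holds for every bounded completely positive signal, and the lower bound holds in the planted partition model. They match up to logarithms, and up to constants when $r\ge d$ and $d\le n^{1-\delta}$. Consequently, the model avoids overfitting if and only if $\min(r,n)=o(d^{3/2})$. When $d\gg n^{2/3}$, it overfits at no rank. We also determine the dependence of the error on the penalty parameter of the asymmetric relaxation. Finally, we prove that nonnegativity, the observed diagonal and the mask are each needed. In a wide range of ranks, the masked estimator converges while the zero-imputed estimator diverges.

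## 1. Introduction

### 1.1. Background and Motivation

In social and biological networks, often only some of the node pairs are examined, and each examination gives a noisy answer. Community detection must then separate structure from noise on the observed pairs and extend that structure to the remaining ones. The number of communities is rarely known, so it matters how a method behaves when it is given too many.

**Symmetric Nonnegative Matrix Factorization (SymNMF)** [9] approximates a similarity matrix $X$ by $UU^T$ with $U\in\mathbb R_+^{n\times r}$. Liu, Gu and Zhang [11] recently proposed **Masked SymNMF**, which evaluates the fit only on the set $E$ of observed entries. Following Zhu et al. [21], they split the factor and minimize, up to a factor $1/2$,
$$F(U,V)=\|\mathcal P_E(X-UV^T)\|_F^2+\lambda\|U-V\|_F^2,\qquad U,V\in\mathbb R_+^{n\times r},\tag{1}$$
where $\mathcal P_E$ sets the entries outside $E$ to zero. They prove an exact penalty property, and they bound the iterates when the diagonal is observed. The effects of dimension, density and rank on accuracy are studied experimentally, as is the advantage over zero-imputation.

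Existing statistical theory does not determine these effects. Paul and Chen [15] prove consistency for an orthogonal tri-factorization, and Mao et al. [12] do so for a SymNMF-based estimator of mixed memberships. Both use complete data and the correct rank. Counting arguments for low-rank prediction [18] are informative only when $r\ll d$. Max-norm and trace-norm estimators [7] need no restriction on the fitted rank, but they impose a norm bound that is absent from (1).

Sign constraints can replace regularization in linear regression, as shown by Meinshausen [13] and by Slawski and Hein [16]. Slawski, Li and Hein [17] extend this idea to positive semidefinite matrices under conditions on the design. They also show that it fails for orthonormal designs, such as entrywise observation, where the semidefinite fit absorbs half of the noise.

This paper shows that entrywise nonnegativity of the factor does regularize entrywise observations, and it determines by how much.

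### 1.2. Contributions

- We bound the error of every near-optimal point of (1) by an explicit effective rank, for all $r$ and all $\lambda\ge1$ (Theorem 1). To our knowledge, this is the first guarantee for this model under noise that allows more parameters than observations.
- We prove a matching lower bound (Theorem 2). It gives the sharp threshold $\min(r,n)\asymp d^{3/2}$ (Corollary 1), below which the communities are recovered (Corollary 2).
- We show that overfitting returns at $r\asymp d$ if nonnegativity or the diagonal is dropped. We also separate masking from zero-imputation under a uniformly random mask (Theorem 3).

### 1.3. Outline of the Paper

Section 2 defines the statistical model and the effective rank. Section 3 proves the upper bound. Section 4 proves the lower bound and derives the threshold. Section 5 treats the modified models, and Section 6 states the remaining questions.

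## 2. Masked SymNMF Model

### 2.1. From Factorization to Estimation

Let $M=AA^T$ have entries in $[0,1]$, where $A\ge0$. The data matrix $X$ is symmetric with entries in $[0,1]$. Its entries above the diagonal are independent, with $\mathbb EX_{ij}=M_{ij}$. Its diagonal is arbitrary and may be zero.

The symmetric set $E$ contains the diagonal, as in [11, Lemma 4]. It contains each other pair with probability $p$, independently of the other pairs and of $X$. Throughout,
$$d=np\ge\log n,\qquad 1\le\lambda\le\infty.$$
The value $\lambda=\infty$ denotes the symmetric model $U=V$. The quantities $M,p,r,\lambda$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

A pair $(U,V)$ gives a fitted matrix, a clipped prediction and an error:
$$Y=\tfrac12(UV^T+VU^T),\qquad \widehat M_{ij}=\min(Y_{ij},1),\qquad \operatorname{Err}(U,V)=n^{-2}\|\widehat M-M\|_F^2 .$$
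The error is measured on all pairs, including the unobserved ones. Put $F_*=\|\mathcal P_E(X-M)\|_F^2$ and
$$\mathcal L_\eta=\{(U,V)\ge0:\ F(U,V)\le F_*+n\eta\},\qquad 0\le\eta\le d.$$
If $A$ has at most $r$ columns, then $\mathcal L_0$ contains every global minimizer. A descent method, such as the alternating nonnegative least squares (ANLS) method of [11], never leaves $\mathcal L_\eta$ after entering it.

### 2.2. The Effective Rank

Define
$$\rho_0=\min\{r,\ r^{1/2}d^{1/4},\ (rn)^{1/3},\ n^{2/3},\ d\},\qquad \rho=\rho_0+\min(r,d)\min\Big(1,\frac d{\lambda^2}\Big).\tag{2}$$
We call $\rho$ the **effective rank**, since the error will have order $\rho/d$. For the symmetric model, the regimes are as follows.

| Range of $r$ | $\rho_0/d$ |
|---|---|
| $r\le\sqrt d$ | $r/d$ |
| $\sqrt d\le r\le\min(d^{3/2},\,n^2/d^{3/2})$ | $\sqrt r/d^{3/4}$ |
| $n^2/d^{3/2}\le r\le n$ | $(rn)^{1/3}/d$ |
| $r\ge\min(d^{3/2},n)$ | $\min(1,\,n^{2/3}/d)$ |

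The exponent $3/2$ has an informal explanation. The observed diagonal keeps the relevant entries of $U$ below order $d^{1/4}$. Nonnegative columns cannot cancel, so the total mass of $X$ keeps the $\ell_1$ norm of a typical row below order $\sqrt r$. The noise fitted per node is at most the product $\sqrt r\,d^{1/4}$. This reaches the total noise $d$ only when $r\asymp d^{3/2}$.

## 3. Upper Bound and Error Analysis

### 3.1. Problem Statement

In this section, $C$ denotes an absolute constant that may change between occurrences, and $n$ is large. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product and $\|\cdot\|_*$ for the nuclear norm. Let $\Omega$ be the indicator matrix of the off-diagonal part of $E$. Set
$$N=\Omega\circ(X-M),\quad Z=Y-M,\quad Q=\|\mathcal P_E(Z)\|_F^2+\lambda\|U-V\|_F^2,\quad q=1+Q/n.$$
We discard the skew-symmetric part of $UV^T$, expand the square, and use $2|Z_{ii}|\le Z_{ii}^2/4+4$. This gives
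$$F(U,V)-F_*\ge\tfrac34Q-2\langle N,Z\rangle-4n.\tag{3}$$
The main task is therefore to bound $\langle N,Z\rangle$.

Call a random symmetric matrix *admissible* if its diagonal is zero and its upper entries are independent, centered, bounded by $1$ in absolute value, and of variance at most $p$. Both $N$ and $\Omega-p(J-I)$ are admissible.

**Lemma 1 ([2, Corollary 3.12 and Remark 3.13]).** Every admissible $W$ satisfies $\mathbb P(\|W\|_2\ge C\sqrt d+x)\le ne^{-x^2/C}$ for $x\ge0$.

Since $d\ge\log n$, we have $\|W\|_2\le C\sqrt d$ with probability at least $1-n^{-10}$. Together with Chernoff's inequality, this shows that w.h.p.
$$\|N\|_2+\|\Omega-pJ\|_2\le C\sqrt d,\qquad \max_i\sum_j\Omega_{ij}\le8d.\tag{4}$$
For fixed weights $w_{ij}\in[0,1]$, the inequality $1-e^{-w}\ge w/2$ and the exponential Markov inequality give
$$\mathbb P\Big(\sum_{i<j}\Omega_{ij}w_{ij}<\frac p2\sum_{i<j}w_{ij}-x\Big)\le e^{-x}.\tag{5}$$

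### 3.2. Noise on the Nonnegative Orthant

The next lemma replaces the spectral bound by one involving the $\ell_1$ norm. Its first step is a discrepancy estimate in the style of Kahn and Szemerédi; see [6].

**Lemma 2 (Quadratic Forms of Nonnegative Vectors).** Let $W$ be admissible and $0<\gamma\le1/16$. With probability at least $1-n^{-10}$, every $g\in\mathbb R^n_+$ satisfies
$$g^TWg\le C\gamma^{-1}\|g\|_\infty\|g\|_1+C\gamma^{-2}\,n\,d^{1/2+\gamma}\,m_1^{1-8\gamma}m_2^{1+8\gamma},$$
where $m_1=\|g\|_1/n$ and $m_2=\|g\|_2/\sqrt n$.

**Proof.** Take nonempty sets $S\subseteq S'$ of sizes $a\le m$. Put $y=pa$, $x=en/m$ and $\ell=\log x$. The variable $\mathbf 1_S^TW\mathbf 1_{S'}$ is a combination of at most $am$ independent entries with coefficients in $\{1,2\}$. By Bennett's estimate, its log moment generating function at $\theta>0$ is at most $my(e^{2\theta}-1-2\theta)$.

There are at most $\binom nm2^m\le e^{2m\ell}$ pairs with $|S'|=m$, and $m\ell\ge\log n$. Hence, for any deterministic choice $\theta=\theta(a,m)$, with probability at least $1-n^{-10}$ all pairs satisfy
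$$\mathbf 1_S^TW\mathbf 1_{S'}\le\frac m\theta\big[y(e^{2\theta}-1-2\theta)+14\ell\big].$$
If $y\le x^{-\gamma}$, take $\theta=\gamma\ell/2$. The right side is then at most $30m/\gamma$.

Otherwise take $\theta=\min(1,y^{-1/2})$, so that $e^{2\theta}-1-2\theta\le5\theta^2$. Since $\ell\le2x^{\gamma/2}/\gamma$, the right side is at most
$$19m\ell\max(1,\sqrt y)\le38\gamma^{-1}m\sqrt y\,x^\gamma.$$
Here $\sqrt y\,x^\gamma\ge1$, so raising this factor to the power $1+2\gamma$ only increases it. In both cases,
$$\mathbf 1_S^TW\mathbf 1_{S'}\le C\gamma^{-1}m\big[1+(pa)^{1/2+\gamma}(n/m)^{2\gamma}\big].\tag{6}$$

Now let $S_t=\{i:g_i>t\}$ and $\sigma(t)=|S_t|/n$. Then
$$g^TWg=2\iint_{0\le u\le t<\|g\|_\infty}\mathbf 1_{S_t}^TW\mathbf 1_{S_u}\,du\,dt.$$
By (6), this is at most
$$C\gamma^{-1}\Big[\|g\|_\infty\|g\|_1+nd^{1/2+\gamma}\int_0^\infty\sigma^{1/2+\gamma}\int_0^\infty\sigma^{1-2\gamma}\Big].$$
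We have $\int\sigma=m_1$ and $\sigma(t)\le\min(1,m_2^2/t^2)$. Thus $\int\sigma^{1/2+\gamma}\le m_2/\gamma$ and $\int\sigma^{3/4}\le3m_2$. Hölder's inequality gives $\int\sigma^{1-2\gamma}\le m_1^{1-8\gamma}(3m_2)^{8\gamma}$, which completes the proof. ∎

### 3.3. Boundedness of Near-Optimal Factors

Let $B=\min(U,V)$ entrywise, and let $R=Y-BB^T$. Denote the rows of $U,V,B$ by $u_i,v_i,b_i$.

**Lemma 3 (Implicit Constraints).** On the event (4), every $(U,V)\in\mathcal L_d$ satisfies $q\le Cd$ and
$$\sum_i\|b_i\|^4\le2nq,\qquad \|B\|_F^2\le\operatorname{Tr}Y\le n\sqrt{2q},\qquad \|B^T\mathbf 1\|^2\le Cn^2,$$
$$\|R\|_*\le\|B\|_F\|U-V\|_F+\|U-V\|_F^2.$$

**Proof.** Since $\langle N,Z\rangle\le\sqrt{8ndQ}$, inequality (3) gives $q\le Cd$. We have $0\le BB^T\le Y$ entrywise and $\sum_iY_{ii}^2\le2Q+2n$. These facts give the first two displayed bounds. Next,
$$p\|B^T\mathbf 1\|^2=\langle pJ,BB^T\rangle\le\langle\Omega,Y\rangle+C\sqrt d\,\|B\|_F^2\le Cnd,$$
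because $\|\Omega\|_F^2$ and $\|\mathcal P_E(Y)\|_F^2$ are both $O(nd)$.

Finally, write $U=B+U'$ and $V=B+V'$, so that $U'+V'=|U-V|$ entrywise. Then $R$ is the symmetric part of $B(U'+V')^T+U'V'^T$, and the last bound follows. ∎

When $r<d$, we need a better bound on the trace. We obtain it by random projection, as in margin bounds for classifiers [1].

**Lemma 4 (Trace Bound).** W.h.p., every $(U,V)\in\mathcal L_d$ satisfies $\operatorname{Tr}Y\le Cn\,t(q)$, where
$$t(q)=\min\Big\{\sqrt q,\ 1+\frac q\lambda+(\log n)^3\sqrt{rq/d}\Big\}.$$

**Proof.** The first term comes from Lemma 3. For the second, the rows with $Y_{ii}\le2$ or $Y_{ii}<\|u_i-v_i\|^2$ contribute at most $2n+nq/\lambda$ to the trace.

Divide the other rows into $O(\log n)$ classes according to $s<Y_{ii}\le2s$, where $s=2,4,\dots$ and $s\le Cn$. Fix such a class $S$. Its rows satisfy
$$\|u_i\|^2+\|v_i\|^2=2Y_{ii}+\|u_i-v_i\|^2\le6s,\qquad Z_{ii}\ge Y_{ii}/2.$$
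In particular, $|S|s^2\le4Q$.

Let $T\in[1/n,8s]$ be a power of two. The Johnson–Lindenstrauss lemma [8] maps the vectors $u_i,v_i$, $i\in S$, into dimension $C(s/T)^2\log n$ while changing all inner products by at most $T/8$. Round the resulting coordinates to multiples of $n^{-10}$. The submatrix $Y_S$ is then entrywise within $T/4$ of a member $\widetilde Y$ of a deterministic family. For given $(|S|,s,T)$, this family has size at most $e^h$, including the choice of $S$, where
$$h=C|S|(s/T)^2\log^2n.$$

Apply (5) with $x=2h$ to the indicators of $|\widetilde Y_{ij}-M_{ij}|>3T/4$. Take a union bound over the families and the $O(n\log^2n)$ triples $(|S|,s,T)$. Counting off-diagonal pairs in $S$, we obtain w.h.p.
$$p\,\#\{|Z_{ij}|>T\}\le2\,\#\{(i,j)\in E:|Z_{ij}|>T/2\}+Ch.$$
Multiply by $T^2$ and sum over $T$. Entries of size at most $2/n$ contribute $O(1)$ to $\|Z_S\|_F^2$, and the diagonal contributes at most $Q$. Hence
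$$p\|Z_S\|_F^2\le C(Q+|S|s^2\log^3n+1)\le Cnq\log^3n.$$

Since $M_S\succeq0$, the matrix $Z_S$ has at most $2r$ positive eigenvalues. Therefore
$$\operatorname{Tr}Y_S\le2\operatorname{Tr}Z_S\le2\sqrt{2r}\,\|Z_S\|_F\le Cn(\log n)^{3/2}\sqrt{rq/d}.$$
Summing over the classes proves the lemma. ∎

### 3.4. Error Bound

**Theorem 1 (Upper Bound).** Let $\eta\in[0,d]$ be deterministic. W.h.p., the following statements hold.

(a) Every $(U,V)\in\mathcal L_d$ satisfies $F(U,V)-F_*\ge Q/2-\Lambda n\rho$.

(b) Every $(U,V)\in\mathcal L_\eta$ satisfies $\operatorname{Err}(U,V)\le\Lambda(\rho+\eta)/d$.

In general, $\Lambda=(\log n)^C$. If $r\ge d$ and $d\le n^{1-\delta}$ for a fixed $\delta>0$, then $\Lambda$ can be taken to be a constant depending only on $\delta$.

**Proof.** We allow $\Lambda$ to grow between occurrences, within its stated form. Let $C_1$ be a large absolute constant.

*Case 1: $\rho\ge d/C_1^2$.* Both claims follow from $Q\le Cnd$, $F_*\le9nd$ and $\operatorname{Err}\le1$.

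*Case 2: $r/C_1^2\le\rho<d/C_1^2$.* Here $r<d$, and standard parameter counting suffices. By Lemma 3 and $\lambda\ge1$, the entries of $U$ and $V$ are at most $Cn$. Hence $Y$ is entrywise within $1/n$ of a member $Y'$ of a deterministic set of size $\exp(Cnr\log n)$.

Put $Z'=Y'-M$. Conditionally on $E$, Hoeffding's lemma gives
$$\mathbb P\big(\langle N,Z'\rangle>\tfrac1{16}\|\mathcal P_E(Z')\|_F^2+x\big)\le e^{-x/4}.$$
A union bound yields $\langle N,Z\rangle\le Q/8+Cnr\log n$, so (a) follows from (3).

Apply (5) on the same set, with the clipped squared errors as weights. This gives $p\|\widehat M-M\|_F^2\le2Q+Cnr\log n$, and (b) follows from (a).

*Case 3: $\rho<\min(r,d)/C_1^2$.* Put $\bar r=\min(r,n)$. By (2), we now have $\lambda>C_1\sqrt d$, $r>\sqrt d$, and
$$\rho_0=\min\{\sqrt r\,d^{1/4},(\bar rn)^{1/3}\}\ge\sqrt d,\qquad \rho=\rho_0+\min(r,d)\,d/\lambda^2.$$

*Step 1: a deterministic class.* Let $K$ be a large absolute constant, fixed before $C_1$. For $1\le q\le Cd$, write $t=t(q)$. Let $\mathcal C(q)$ consist of the matrices $BB^T+R$, with $B\in\mathbb R_+^{n\times r}$ and $R$ symmetric, such that
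$$\|B^T\mathbf 1\|^2\le Kn^2,\qquad\max_i\|b_i\|^2\le K\sqrt d,\qquad\sum_i\|b_i\|^4\le Knq,$$
$$\|B\|_F^2\le Knt,\qquad\|R\|_*\le Kn\big(\sqrt{tq/\lambda}+q/\lambda\big).$$
These classes increase with $q$. We claim that an admissible $W$ satisfies
$$\sup_{Y'\in\mathcal C(q)}\langle W,Y'\rangle\le nq/50+\Lambda n\rho\quad\text{for all such }q\tag{7}$$
with probability at least $1-2n^{-10}$.

Let $g_1,\dots,g_r$ be the columns of $B$. Nonnegativity gives $\sum_c\|g_c\|_1^2=\|B^T\mathbf 1\|^2\le Kn^2$. The column maxima can be located in at most $\bar r$ rows, so
$$\sum_c\|g_c\|_\infty^2\le C\min\{r\sqrt d,\ \sqrt{\bar rnq}\}.$$
Sum Lemma 2 over the columns. Use the Cauchy–Schwarz inequality for its first term, and Hölder's inequality with $t\le C\sqrt d$ for its second. Bound $\langle W,R\rangle$ by Lemma 1. The supremum in (7) is then at most $Cn$ times
$$\gamma^{-1}\min\{\sqrt r\,d^{1/4},(\bar rnq)^{1/4}\}+\gamma^{-2}d^{1/2+3\gamma}\sqrt t+\sqrt{dtq/\lambda}+\sqrt d\,q/\lambda.\tag{8}$$

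The last term is at most $q/C_1$. For the others we use Young's inequality,
$$xq^\theta\le\epsilon q+C_\epsilon x^{1/(1-\theta)},\qquad\theta\in\{\tfrac14,\tfrac12,\tfrac34\},$$
with a small absolute constant $\epsilon$. Apart from $\epsilon q$, the first term of (8) leaves $C\gamma^{-4/3}\rho_0$.

Suppose $r\ge d$, and use $t\le\sqrt q$. The second and third terms leave $C\gamma^{-8/3}d^{2/3+4\gamma}$ and $Cd^2/\lambda^2$. In this range,
$$\rho_0\ge\min\{d^{3/4},(dn)^{1/3}\}\ge d^{2/3}.$$
If $d\le n^{1-\delta}$, choose $\gamma=\min(1/48,\delta/12)$, so that $d^{2/3+4\gamma}\le\rho_0$. For the general bound, choose $\gamma=1/\log n$.

Suppose instead that $r<d$. Choose $\gamma=1/\log n$ and use
$$\sqrt t\le1+\sqrt{q/\lambda}+(\log n)^{3/2}(rq/d)^{1/4}.$$
The third term of (8) produces one more copy of $\sqrt d\,q/\lambda$. Up to powers of $\log n$, the other remainders are $\sqrt d$, $d/\lambda$, $(rd)^{1/3}$ and $rd/\lambda^2$. Since $d/\lambda\le\sqrt d\le(rd)^{1/3}\le\rho_0$, this proves (7).

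*Step 2: the observed entries.* For $(U,V)\in\mathcal L_d$, let $H=\{i:\|b_i\|^2>60\sqrt d\}$. Lemma 3 gives $d|H|\le nq/1800$. At most $16d|H|$ observed off-diagonal entries have an index in $H$. Their contribution to $\langle N,Z\rangle$ is at most
$$\sqrt{16d|H|Q}\le nq/10.$$

Let $Y^\circ$ and $M^\circ$ be obtained by setting the rows and columns in $H$ to zero. Lemmas 3 and 4 show that $Y^\circ\in\mathcal C(q)$. Moreover,
$$|\langle N,M^\circ\rangle|\le\|N\|_2\operatorname{Tr}M\le Cn\sqrt d\le Cn\rho.$$
Hence (7) gives $2\langle N,Z\rangle\le nq/4+\Lambda n\rho$. Substituting this into (3) proves (a).

*Step 3: the unobserved entries.* By (a), every point of $\mathcal L_\eta$ has $q\le q_0:=\min\{Cd,\,1+2\eta+2\Lambda\rho\}$. Let $\phi_{ij}(y)$ be the squared distance from $M_{ij}$ to the projection of $y$ onto $[0,1]$. This function is $2$-Lipschitz and takes values in $[0,1]$. Define
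$$\Delta=\sup_{Y'\in\mathcal C(q_0)}\sum_{i\ne j}(p-\Omega_{ij})\phi_{ij}(Y'_{ij}).$$

Let $W$ be the admissible matrix obtained by giving each observed pair an independent uniform sign. Symmetrization, the contraction principle [10, Chapter 4] and (7) give
$$\mathbb E\Delta\le4\,\mathbb E\sup_{Y'\in\mathcal C(q_0)}\langle W,Y'\rangle\le\Lambda n(\rho+\eta).$$
The exceptional event in (7) is negligible here, because the supremum is always $O(n^4)$.

Resampling one pair of the mask changes $\Delta$ by at most $2$, and does so with probability at most $2p$. The Efron–Stein inequality [3, Theorem 3.1] gives $\operatorname{Var}\Delta\le2nd$. Thus $\Delta\le\mathbb E\Delta+n\sqrt d$ w.h.p.

Apply this bound to $Y^\circ$, and restore the rows and columns in $H$. We obtain
$$p\|\widehat M-M\|_F^2\le Q+\Delta+18d|H|+n\le\Lambda n(\rho+\eta),$$
which is (b). ∎

Theorem 1 requires neither stationarity nor $U=V$. Once a descent method has reached the objective value of the truth, the error bound holds at all of its later iterates.

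## 4. Lower Bound and Sharp Threshold

### 4.1. Planted Partition Model

Fix $k\ge2$ and $0<\beta<\alpha<1$. Divide the nodes into equal communities $\Gamma_1,\dots,\Gamma_k$, and let
$$M=\beta J+(\alpha-\beta)\sum_{l=1}^k\mathbf 1_{\Gamma_l}\mathbf 1_{\Gamma_l}^T,\qquad X_{ij}\sim\operatorname{Bernoulli}(M_{ij})\quad(i<j).$$
With the random mask, this is a censored block model of the kind studied in [5]. We use it for the rest of the paper, and constants may now depend on $k,\alpha,\beta$.

### 4.2. Construction of Overfitting Factors

**Theorem 2 (Lower Bound).** There is a constant $c>0$ such that, if $r\ge2k+4$, then w.h.p. some $U,V\in\mathbb R_+^{n\times r}$ satisfy
$$F(U,V)\le F_*-cn\rho,\qquad\operatorname{Err}(U,V)\ge c\rho/d.$$

**Proof.** Each spare column will be large on a small group of hub nodes and small on their neighbors. We first obtain the bound with $\rho_0$ in place of $\rho$, using $U=V$.

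*Step 1: hubs.* Split $\Gamma_2$ into sets $P$ and $D$, with $|P|=\lceil n/(2k)\rceil$. Put $a_0=\lceil n/(36kd)\rceil$, so that $1/(36k)\le a_0p\le1$. Consider positive integers $a,w$ with
$$a\le a_0,\qquad wa\le n/(4k),\qquad w\le r-k-2.\tag{9}$$

Condition on the mask inside $P$, which w.h.p. has maximum degree at most $8d$. Every subset of $P$ with at least $n/(4k)$ nodes then contains $a_0$ nodes with no observed pair among them. We can therefore greedily choose disjoint groups $I_1,\dots,I_w\subset P$ of size $a$, none of which contains an observed off-diagonal pair.

For $j\in\Gamma_1$, set $\xi_{jc}=1$ if exactly one pair between $j$ and $I_c$ is observed and that pair is an edge. Set $\xi_{jc}=0$ otherwise, including for $j\notin\Gamma_1$. For $j\in\Gamma_1$, these are independent Bernoulli variables with mean
$$\pi=\beta ap(1-p)^{a-1}\in[\beta ap/e,\ ap].$$

*Step 2: the factor.* We will choose small positive constants $c_0,\kappa_0,c_2$, in this order. For $0<\kappa\le\kappa_0$, put
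$$\tau=(c_0\kappa d)^{1/4},\qquad\mu=(\kappa/\tau)^2w\pi^2,\qquad G=\kappa wad,\qquad\nu=\sqrt{c_2G/(nd)}.$$
Let $g_c=\tau\mathbf 1_{I_c}+(\kappa/\tau)\xi_{\cdot c}$, and define
$$Y=M-\mu\mathbf 1_{\Gamma_1}\mathbf 1_{\Gamma_1}^T+\sum_{c=1}^wg_cg_c^T+\nu\mathbf 1_D\mathbf 1_D^T.\tag{10}$$
If $\mu\le\alpha-\beta$, this matrix has a nonnegative factor with $w+k+2\le r$ columns.

*Step 3: the parameters.* Replacing $r$ by $r_1=\min\{r,n,d^{3/2}\}$ leaves $\rho_0$ unchanged. Put
$$w=\lceil r_1/(16k)\rceil,\qquad a_*=\min\{1/p,\ n/(\sqrt{r_1}\,d^{3/4})\}.$$

- If $a_*\ge1$, take $a=\min(a_0,\lfloor a_*\rfloor)\asymp a_*$ and $\kappa=\kappa_0$. Then $G\asymp\kappa_0n\min\{r_1,\sqrt{r_1}\,d^{1/4}\}$.
- If $a_*<1$, take $a=1$ and $\kappa=\kappa_0a_*^{4/3}$. Then $G\asymp\kappa_0n(r_1n)^{1/3}$ and $\kappa d\ge\kappa_0n^{2/3}$.

We have $r_1\le n$, $r_1a_*\le n$ and $r_1(a_*p)^2=\min(r_1,\sqrt d)$. Therefore, in both cases, (9) holds and
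$$G\ge c\kappa_0n\rho_0,\qquad\tau\to\infty,\qquad v:=w(ap)^2\ge c,\qquad\mu\le\kappa_0^{3/2}/\sqrt{c_0}.$$

*Step 4: the change in the objective.* An observed entry contributes $Z_{ij}^2-2(X_{ij}-M_{ij})Z_{ij}$ to $F-F_*$. The following five estimates cover all entries with $Z_{ij}\ne0$. They hold w.h.p., with constants $C,c_1$ independent of $c_0,\kappa_0,c_2$.

(i) *Between $\Gamma_1$ and the hubs.* Each $\xi_{jc}=1$ raises exactly one observed pair from $\beta$ to $\beta+\kappa$, and that pair is an edge. The sum $\Xi=\sum_{j,c}\xi_{jc}$ is binomial, with mean of order $wad\to\infty$. For $\kappa_0\le1-\beta$, the contribution is
$$-2\kappa(2-2\beta-\kappa)\,\Xi\le-c_1G.$$

(ii) *Within hub groups.* Only diagonal entries are observed. They contribute at most $wa(\tau^4+2\tau^2)=(c_0+o(1))G$.

(iii) *On the diagonal of $\Gamma_1$.* The sums $\sum_c\xi_{jc}$ are independent binomials. Since $wap\ge v\ge c$, their second and fourth moments are at most $C(wap)^2$ and $C(wap)^4$. Chebyshev's inequality gives
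$$\sum_{j\in\Gamma_1}Z_{jj}^2\le C(\kappa/\tau)^4n(wap)^2\le C\kappa_0^2G/c_0.$$
The linear terms total at most $C(\kappa/\tau)^2nwap=o(G)$.

(iv) *Off the diagonal of $\Gamma_1$.* Here
$$Z_{jj'}=(\kappa/\tau)^2\zeta_{jj'},\qquad\zeta_{jj'}=\sum_c(\xi_{jc}\xi_{j'c}-\pi^2).$$
We have $\mathbb E\zeta_{jj'}^2\le v$ and $\mathbb E\zeta_{jj'}^4\le v+3v^2\le Cv^2$. These variables are independent of the mask and the data inside $\Gamma_1$.

The sum $\sum\Omega_{jj'}\zeta_{jj'}^2$ has mean at most $ndv$. Terms with disjoint index pairs are independent, so its variance is at most $C(n^2p+n^3p^2)v^2=o((ndv)^2)$. Therefore
$$\sum\Omega_{jj'}Z_{jj'}^2\le2(\kappa/\tau)^4ndv\le2\kappa_0^2G/c_0.$$
Given $\xi$ and the mask, the linear term is centered with variance $O(G)$. It is thus $o(G)$.

(v) *On $D\times D$.* By (4), the contribution is at most
$$9\nu^2nd+C\nu n\sqrt d=9c_2G+C\sqrt{c_2nG}.$$

Take $c_0=c_1/8$, then $\kappa_0$ small, and then $c_2$ small. This ensures $\mu\le\alpha-\beta$, $\nu\le1-\alpha$ and $F-F_*\le-c_1G/2$. On $D\times D$ we have $\widehat M-M=\nu$, so $\operatorname{Err}\ge cG/(nd)$. This proves both bounds with $\rho_0$.

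*Step 5: the penalty term.* It remains to consider the case
$$\rho_\lambda:=\min(r,d)\min(1,d/\lambda^2)\ge\rho_0.$$
Take
$$w=\lceil\min(r,d)/(16k)\rceil,\qquad a=a_0,\qquad\kappa=\kappa_0\min(1,d/\lambda^2).$$
Then (9) holds and $G\asymp\kappa_0n\rho_\lambda$. Since $\rho_0\ge\min(r,\sqrt d)$, we have $\kappa d\ge\kappa_0\sqrt d$, so again $\tau\to\infty$.

Let $U$ be the factor in (10), with $\mu$ replaced by $0$. Obtain $V$ from $U$ by replacing each column $g_c$ with $\tau\mathbf 1_{I_c}$. Contribution (i) is halved, contributions (iii) and (iv) vanish, and (ii) and (v) are unchanged. The penalty equals
$$\lambda(\kappa/\tau)^2\,\Xi=\kappa\,\Xi\,\lambda\sqrt{\kappa/(c_0d)}\le C\sqrt{\kappa_0/c_0}\;G.$$
For small $\kappa_0$ and $c_2$, we get $F-F_*\le-c_1G/4$. The error on $D\times D$ is as before. ∎

Theorems 1 and 2 determine two quantities up to the factor $\Lambda$. Both the largest prediction error on $\mathcal L_0$ and the fraction $(F_*-\min F)/F_*$ of the noise absorbed by a global minimizer have order $\rho/d$.

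### 4.3. Threshold and Community Recovery

**Corollary 1 (The 3/2 Law).** Let $\lambda=\infty$ and $r\ge2k+4$. The following are equivalent, with limits taken in probability.

(i) $\min(r,n)=o(d^{3/2})$.

(ii) $\sup_{\mathcal L_0}\operatorname{Err}\to0$.

(iii) Global minimizers satisfy $\|\Omega\circ(UU^T-M)\|_F^2/(nd)\to0$.

**Proof.** Assume (i). If $d\le n^{3/4}$, add zero columns if necessary so that $r\ge d$. Then $\Lambda$ is constant, and $\rho_0/d\le\sqrt{\min(r,n)}/d^{3/4}\to0$. If $d>n^{3/4}$, then $\Lambda\rho_0/d\le\Lambda n^{-1/12}\to0$. In both cases, Theorem 1 gives (ii) and (iii).

If (i) fails, then $\rho_0\ge cd$ along a subsequence, and Theorem 2 rules out (ii). It also shows that a global minimizer satisfies
$$-cnd\ge F-F_*\ge-2\sqrt{8nd}\,\|\Omega\circ Z\|_F-n,$$
which rules out (iii). ∎

Now let $\lambda$ be finite, with $r\ge d$ and $d\le n^{1-\delta}$. By the same theorems, (ii) holds exactly when (i) holds and $\lambda/\sqrt d\to\infty$. The exact penalty condition of [11, Theorem 2] requires $\lambda$ at least of order $d$, so consistency begins at a much smaller penalty.

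**Corollary 2 (Community Recovery).** Apply a constant-factor approximation algorithm for $k$-means to the rows of $\widehat M$. W.h.p., for every $(U,V)\in\mathcal L_\eta$, the fraction of misclassified nodes is at most $C\Lambda(\rho+\eta)/d$.

**Proof.** We use the usual rounding argument. Let $\widetilde M$ replace each row of $\widehat M$ by its center. Since $M$ has only $k$ distinct rows, $\|\widetilde M-M\|_F^2\le Cn^2\operatorname{Err}$.

Distinct rows of $M$ are at distance $(\alpha-\beta)\sqrt{2n/k}$. Call a node good if its rows in $\widetilde M$ and $M$ are at less than half that distance. At most $Cn\operatorname{Err}$ nodes are not good, and good nodes from different communities have different centers.

If every community has a good node, the $k$ centers therefore classify all good nodes correctly. Otherwise $C\operatorname{Err}\ge1/k$, and a bound of order $\operatorname{Err}$ is trivial. Theorem 1(b) completes the proof. ∎

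## 5. Modified Models

We now remove one ingredient of the symmetric model at a time. The comparison with zero-imputation requires control of the unclipped error. For this we use a weighted Turán-type inequality, in the spirit of Motzkin and Straus [14] and its copositive form [4].

**Lemma 5 (Density of the Mask).** Fix $0<\epsilon<1/4$. W.h.p., every $g\in\mathbb R_+^n$ satisfies
$$g^T\Omega g\ge(1-2\epsilon)p\|g\|_1^2-C_\epsilon(\log d)\|g\|_2^2.$$

**Proof.** Let $L=C\epsilon^{-2}\log d$. W.h.p., every set $S$ of size $m$ satisfies
$$\mathbf 1_S^T\Omega\mathbf 1_S\ge(1-\epsilon)pm(m-1)-Lm.$$
This is trivial when $pm\le L$. Otherwise there are at most $(ed)^m$ sets of size $m$, and each fails with probability at most $e^{-\epsilon^2Lm/8}$ by Chernoff's inequality.

For $g\ne0$, put $\theta=\epsilon p\|g\|_1/L$ and $h_i=g_i\mathbf 1\{g_i\le\theta\}$. Average the inequality over a random set that contains each $i$ independently with probability $h_i/\theta$. This gives
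$$g^T\Omega g\ge h^T\Omega h\ge(1-\epsilon)p\|h\|_1^2-\|g\|_2^2-L\theta\|g\|_1.$$
Since $\|g-h\|_1\le\|g\|_2^2/\theta$, we have $\|h\|_1^2\ge\|g\|_1^2-2\|g\|_1\|g\|_2^2/\theta$. Substituting the value of $\theta$ proves the lemma. ∎

**Theorem 3 (Necessity of Each Ingredient).** Let $\lambda=\infty$ and $r\ge d$.

(a) If the constraint $U\ge0$ is removed, then w.h.p. some $U$ has $F\le F_*-cnd$ and $\operatorname{Err}\ge c$.

(b) The same holds if $U\ge0$ is kept but the diagonal is removed from $E$.

(c) Suppose $d=o(n^{2/3})$, $r/d\to\infty$ and $r=o(d^{3/2}/\log^2d)$. Let $U_{\rm mask}$ be a global minimizer of Masked SymNMF. Let $U_{\rm zero}$ minimize the rescaled zero-imputed objective $\|\mathcal P_E(X)-pUU^T\|_F^2$ over $\mathbb R_+^{n\times r}$. Then, in probability,
$$\frac{\|U_{\rm mask}U_{\rm mask}^T-M\|_F}{\|M\|_F}\to0,\qquad\frac{\|U_{\rm zero}U_{\rm zero}^T-M\|_F}{\|M\|_F}\to\infty.$$

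**Proof.** For (a) and (b), use (10) with $w=\lceil d/(16k)\rceil$, $a=a_0$, $\kappa=\kappa_0$, and $\mu$ replaced by $0$. Then $G\asymp nd$.

(a) For $j\in\Gamma_1$, redefine $\xi_{jc}=X_{ij}-\beta$ if $(i,j)$ is the only observed pair between $I_c$ and $j$, and $\xi_{jc}=0$ otherwise. Contribution (i) becomes
$$-2\kappa(2-\kappa)\sum_{j,c}\xi_{jc}^2\le-c_1G.$$
The new variables are independent, bounded by $1$, and nonzero with probability at most $ap$. They are also centered, so $\sum_c\xi_{jc}\xi_{j'c}$ has mean zero without any correction. Estimates (ii)–(v) therefore remain valid.

(b) Keep the original $\xi$, and let $\tau\to\infty$ with $n$ fixed. Contributions (ii) and (iii) are absent, and (iv) tends to zero. Estimates (i) and (v) are unchanged.

(c) Let $Y=U_{\rm mask}U_{\rm mask}^T$. Theorem 1 applies with constant $\Lambda$. It gives $Q=o(nd/\log d)$ and $\|\widehat M-M\|_F=o(n)$.

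Apply Lemma 5 to the entrywise product of each ordered pair of columns of $U_{\rm mask}$, and sum. This yields
$$(1-2\epsilon)p\|Y\|_F^2\le\|\mathcal P_E(Y)\|_F^2+C_\epsilon\log d\sum_iY_{ii}^2=p\|M\|_F^2+o(nd).$$
Here we used $\sum_iY_{ii}^2\le2Q+2n$ and the concentration of $\|\mathcal P_E(M)\|_F^2$. Since $\epsilon$ is arbitrary, $\|Y\|_F^2\le\|M\|_F^2+o(n^2)$. Also $Y\ge\widehat M$ and $M\ge0$ entrywise, so $\langle Y,M\rangle\ge\|M\|_F^2-o(n^2)$. Thus $\|Y-M\|_F=o(n)$, while $\|M\|_F\asymp n$.

For zero-imputation, use the original $\xi$ with $a=1$ and $w=\lfloor\min(r,n^2/d^2)\rfloor$. Then $w=o(n)$ and $w/d\to\infty$. Put $g_c=\sqrt d\,\mathbf 1_{I_c}+\xi_{\cdot c}$ and $Y'=\sum_cg_cg_c^T$. W.h.p.,
$$\langle\mathcal P_E(X),Y'\rangle\ge2\sqrt d\,\Xi\ge cwd^{3/2}.$$
For $c\ne c'$, the product $\langle g_c,g_{c'}\rangle$ is binomial with mean at most $np^2$. Hence
$$\mathbb E\|Y'\|_F^2=\sum_{c,c'}\mathbb E\langle g_c,g_{c'}\rangle^2\le Cwd^2+w^2(np^2+n^2p^4)\le Cwd^2.$$

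The matrix $Y_0=pU_{\rm zero}U_{\rm zero}^T$ is a nearest point to $\mathcal P_E(X)$ in a cone containing $Y'$. Optimality under scaling shows that its squared distance is $\|\mathcal P_E(X)\|_F^2-\|Y_0\|_F^2$. Comparing with the best multiple of $Y'$ gives
$$\|Y_0\|_F\ge\langle\mathcal P_E(X),Y'\rangle/\|Y'\|_F.$$
By Markov's inequality and $w/d\to\infty$, we conclude that $\|Y_0\|_F/d\to\infty$ in probability. Since $\|Y_0\|_F/d=\|U_{\rm zero}U_{\rm zero}^T\|_F/n$, the claim follows. ∎

Under a uniform mask, $\mathcal P_E(X)/p$ is unbiased off the diagonal. The advantage of masking in Theorem 3(c) therefore comes from resistance to overfitting, and it is present even without imputation bias.

## 6. Conclusion and Future Work

The error of Masked SymNMF is governed by the effective rank (2), and the model tolerates ranks up to order $d^{3/2}$ without explicit regularization.

Several questions remain open. We do not prove that ANLS reaches $\mathcal L_\eta$ for small $\eta$ from a random start. Spurious local minima exist for some inputs [20], and SymNMF is NP-hard in the worst case already at rank two [19]. Our lower bound on the prediction error concerns the worst point of $\mathcal L_0$. For an exact minimizer beyond the threshold, we prove failure only on the observed pairs. It also remains to settle the logarithmic factors when $r<d$ or $d=n^{1-o(1)}$, and to find the sharp rate when the edge probabilities tend to zero.
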